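\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[2]{\par\medskip{\bf #1: }{\em #2}\par\medskip}
\newcommand{\prf}[1]{\par{\em Proof of #1: }}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Universal Polynomial Prediction with Unrestricted Coefficients:\\ Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the prediction of an arbitrary sequence of length $n$ in $[-A,A]$ under the squared error, in competition with every $m$th-order polynomial in the previous sample. No bound or penalty is placed on the coefficients. Vanli and Kozat gave a lower bound of order $\ln n$ for this problem, and an upper bound $mA^2\ln n$ plus a term that grows with the coefficients. We show that, for every fixed $m$, the minimax regret is
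\[
\max\{m,\,4m-7\}\,A^2\ln n+O(A^2\ln\ln n).
\]
Thus a logarithmic regret can be guaranteed uniformly over the class, although this is impossible for general linear regression with two or more features. For $m\ge3$, however, the leading constant exceeds the number of parameters. We also show that quadratic polynomials in the last two samples already force a linear regret. Both lower bounds hold for randomized algorithms.
\end{abstract}

\section{Introduction}
We study sequential prediction of an individual sequence $x[1],\dots,x[n]$, about which only the bound $|x[t]|\le A$ is known. We set $x[t]=0$ for $t\le0$. A sequential algorithm forms its prediction $\hat x[t]$ from $x[1],\dots,x[t-1]$, and is compared with the best member of a class of predictors chosen in hindsight. Our class is that of the $m$th-order univariate polynomial predictors of Vanli and Kozat \cite{VK}. Its minimax regret is
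\begin{equation}\label{eq:regret}
\Reg_m(n)=\inf_{\hat x}\ \sup_{x}\left\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_{w\in\Real^m}\sum_{t=1}^n\Big(x[t]-\sum_{i=1}^m w_i\,x^i[t-1]\Big)^2\right\},
\end{equation}
where the algorithm may depend on $A$, $m$ and $n$.

Vanli and Kozat show that the worst-case regret against a parametric class is nonnegative. For \eqref{eq:regret} they obtain a lower bound of order $\ln n$ from the linear term of the polynomial alone. Their upper bound, like those for linear prediction and regression in \cite{SKF,Vovk,AW}, has the leading term $mA^2\ln n$ and an additional term $\delta\|w\|^2$. Since $w$ ranges over all of $\Real^m$, it does not bound \eqref{eq:regret}.

Bounds that are uniform in $w$ have since been studied for linear regression with $m$ general features. If all features are known in advance, the optimal leading term is $mA^2\ln n$; see Bartlett {\em et al.} \cite{Bartlett} and Gaillard {\em et al.} \cite{Gaillard}. For sequentially revealed features, \cite{Gaillard} obtains the same leading term with a remainder that depends on the features, and asks whether this dependence can be removed. Chen, Qian, Rakhlin and Zhivotovskiy \cite{Chen} answered the question: the minimax regret is $\Theta(\ln n)$ for one feature and linear for two or more. They recover sublinear regret when the features are random and satisfy a smoothness condition. For $m\ge2$ these results do not decide whether \eqref{eq:regret} is even sublinear, and we know of no result that does.

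Our main contribution is to determine \eqref{eq:regret} with its leading constant:
\begin{equation}\label{eq:main}
\Reg_m(n)=A^2\big(\kappa_m\ln n+O(\ln\ln n)\big),\qquad \kappa_m\triangleq\max\{m,4m-7\}.
\end{equation}
The constants are $1,2,5,9,13,\dots$ for $m=1,2,3,4,5,\dots$. The reason is that a polynomial with very large coefficients is of moderate size only near its roots, and a sequence can disclose these roots one at a time. For $m\ge3$ the algorithm must then learn $m-1$ values, at a cost of $A^2\ln n$ each, and $m-2$ slopes. Each slope costs $2A^2\ln n$ for its order of magnitude and $A^2\ln n$ for its leading digits.

Section \ref{sec:lower} proves the lower bound in \eqref{eq:main} and a linear lower bound for multivariate polynomials. Section \ref{sec:upper} constructs an algorithm attaining \eqref{eq:main}. Section \ref{sec:rand} treats randomized algorithms, and Section \ref{sec:conc} concludes.

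The classes we consider are invariant under rescaling, so we take $A=1$ in all proofs. Clipping to $[-1,1]$ never increases the loss, so we assume that algorithms predict in $[-1,1]$. Throughout, $m$ is fixed and $n$ is sufficiently large in terms of $m$. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $m$ and may change from line to line.

\section{Lower Bounds}\label{sec:lower}
\subsection{Univariate Polynomial Predictors}

\stmt{Theorem 1}{For every $m\ge1$, $\Reg_m(n)\ge A^2(\kappa_m\ln n-C\ln\ln n)$.}

In particular, for $m\ge3$ no algorithm achieves the leading term $mA^2\ln n$ uniformly over the coefficients.

We fix an algorithm and build a sequence from blocks, each of which makes the algorithm pay for one unknown quantity. Let $\beta=1/\ln n$. A block opens with the sample $-1$. At each subsequent step $s$ it {\em offers} two prescribed points $y_s^-,y_s^+\in[-1,1]$, within $1/n$ of $-1$ and $1$ respectively. A sign $b_s\in\{-1,1\}$ selects the one that becomes the next sample.

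The block has a finite set $\Theta$ of hypotheses. Each $\theta\in\Theta$ specifies a number of steps $n_\theta$ and assigns a {\em model mean} in $[-3\beta,3\beta]$ to the opening point and to each point offered in these steps. The offered points do not depend on $\theta$. Let $\mu_s$ be the model mean of the sample preceding step $s$, and let $P_\theta$ be the law under which $b_s$ has conditional mean $\mu_s$. With $\hat x_s$ the prediction at step $s$, the {\em gain} of the block is
\[
G=\sum_{s=1}^{n_\theta}\big[(b_s-\hat x_s)^2-(b_s-\mu_s)^2\big].
\]
The block is {\em identifiable} if there are pairwise disjoint events $E_\theta$, with $E_\theta$ determined by the first $n_\theta$ signs, such that $P_\theta(E_\theta)\ge1-1/n$. The following lemma is a form of the redundancy--capacity argument of universal coding \cite{MF}.

\stmt{Lemma 1}{Suppose a block is identifiable and $|\Theta|\le n^2$. Whatever samples precede it, there are a hypothesis and a choice of signs for which $G\ge2\ln|\Theta|-C$.}

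\prf{Lemma 1}
Let $\nu_s$ be $\hat x_s$ clipped to $[-3\beta,3\beta]$, and let $Q$ be the law under which $b_s$ has conditional mean $\nu_s$. Some $\theta$ has $Q(E_\theta)\le1/|\Theta|$. The Kullback--Leibler divergence between signs with means $\mu$ and $\nu$ vanishes to second order at $\mu=\nu$ and has second derivative $1/(1-\mu^2)$ in $\mu$. On $[-3\beta,3\beta]$ it is therefore at most $(\mu-\nu)^2/(2(1-9\beta^2))$. The chain rule and data processing, applied to the first $n_\theta$ signs, give
\begin{align*}
\mathbb E_\theta G=\mathbb E_\theta\sum_s(\mu_s-\hat x_s)^2
&\ge\mathbb E_\theta\sum_s(\mu_s-\nu_s)^2\ge2(1-9\beta^2)\,D(P_\theta\|Q)\\
&\ge2(1-9\beta^2)\big((1-1/n)\ln|\Theta|-\ln2\big)\ge2\ln|\Theta|-C.
\end{align*}
Some choice of signs attains at least this expectation.\done

\prf{Theorem 1}
Let $\ell=\lceil\ln^4n\rceil$ and $L=\lfloor n/(3m)\rfloor$. Suppose a point with model mean $\mu$ is offered in $k\ge\ell$ consecutive steps. Define its {\em empirical mean} as the average of the signs that follow its occurrences in the first $k-1$ of these steps (zero if it does not occur). The point is selected with conditional probability at least $1/3$ at each step. By the Azuma--Hoeffding inequality, with probability at least $1-n^{-3}$ it occurs at least $k/4$ times and the sum of the centered signs following it is $O(\sqrt{k\ln n})$. Its empirical mean is then within
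\begin{equation}\label{eq:est}
\Delta_k\triangleq C\sqrt{(\ln n)/k}
\end{equation}
of $\mu$. Let $V\subset[-\beta,\beta]$ and $U\subset[\beta,\beta(1+1/\ell)]$ be maximal $3\Delta_L$-separated sets, and let $N=\lfloor L/\ell\rfloor$. Then
\begin{equation}\label{eq:sizes}
2\ln|V|=\ln n-O(\ln\ln n),\quad 2\ln|U|=\ln n-O(\ln\ln n),\quad 2\ln N=2\ln n-O(\ln\ln n).
\end{equation}

{\em Step 1: the initial block.} We offer $a_0=-1$ and $a_1=1$ for $L$ steps. The hypotheses are the pairs of model means $(v_0,v_1)\in V^2$. If $m=1$ we use the pairs $(-v,v)$, $v\in V$, instead. The block is identifiable by \eqref{eq:est}. Here and below we fix the hypothesis and the signs by Lemma 1 before starting the next block.

After the last block, we fill the remaining rounds with a block that offers $a_0,a_1$ and has the single hypothesis $(v_0,v_1)$. Its gain is at least $-C$. For $m\le2$ the class contains a polynomial with values $v_0,v_1$ at $a_0,a_1$, so these two blocks prove the theorem. Assume now that $m\ge3$.

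{\em Step 2: a family of comparators.} Let $v_0,\dots,v_{m-2}\in V$, and let
\[
\lambda_0,\dots,\lambda_{m-3}\in\{un^{-e}:u\in U,\ e=1,\dots,N\}.
\]
Define positive numbers $d_j$ recursively by $d_0=\lambda_0$ and $d_0\cdots d_{j-1}d_j^{\,m-2-j}=\lambda_j$ for $1\le j\le m-3$. For a small $\omega>0$ and a large $\Gamma$, put
\[
a_{j+1}=a_j-d_j\omega^j\quad(1\le j\le m-3),\qquad h(z)=\Gamma d_0\,z\prod_{i=0}^{m-2}(z-a_i).
\]
Let $q$ be the polynomial of degree at most $m-1$ with $q(0)=0$ and $q(a_i)=v_i$ for all $i$. Then $f=q+h$ belongs to the class. Define
\[
S_0=2^{m-2}\Gamma,\qquad S_j=2\Gamma\omega^{j(j-1)/2+j(m-2-j)}\quad(1\le j\le m-3).
\]
For $1\le i<j$ we have $a_i-a_j\sim d_i\omega^i$ as $\omega\to0$. Hence the ratio $|h'(a_j)|/S_j$, which does not depend on $\Gamma$, tends to $\lambda_j$ for $0\le j\le m-3$. For $1\le k\le N$ define the {\em probes}
\[
y_{0,k}=a_0+n^k/S_0,\qquad y_{j,k}=a_j-n^k/S_j\quad(1\le j\le m-3).
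\]
For fixed $n$ there are finitely many choices of the $v_i$ and $\lambda_j$, and $q$ does not depend on $\Gamma$. We can therefore fix first $\omega$ and then $\Gamma$ so that the following holds for all these choices. The points $a_j$ and $y_{j,k}$ lie in $[-1,1]$, within $1/n$ of $-1$ if $j=0$ and of $1$ otherwise, and
\begin{equation}\label{eq:probe}
f(a_j)=v_j,\qquad |f(y_{j,k})-v_j-\sigma_j\lambda_jn^k|\le1/n,
\end{equation}
where $\sigma_0=(-1)^{m-1}$ and $\sigma_j=(-1)^j$ for $j\ge1$. Note that $a_j$ and its probes depend only on $\lambda_0,\dots,\lambda_{j-1}$. They can thus be offered before $\lambda_j$ is chosen.

{\em Step 3: the remaining blocks.} For $j=0,\dots,m-3$ in turn, we append the blocks below. We name only one of the two offered points. The other is whichever of $a_0,a_1$ has the opposite sign. The points $a_0,a_1$ keep their model means $v_0,v_1$.

\begin{enumerate}
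\item[(a)] Offer $y_{j,1}$ for $\ell$ steps, then $y_{j,2}$ for $\ell$ steps, and so on. Under the hypothesis $e\in\{1,\dots,N\}$ the block has $e\ell$ steps, and the model mean of $y_{j,k}$ is $v_j$ for $k<e$ and $v_j+\sigma_j\beta$ for $k=e$. Let $E_e$ be the event that $y_{j,e}$ is the first probe whose empirical mean differs from $v_j$ by more than $\beta/2$. Since $\Delta_\ell=o(\beta)$, these events make the block identifiable.
\item[(b)] With $e$ now fixed, offer $y_{j,e}$ for $L$ steps. Under the hypothesis $u\in U$ its model mean is $v_j+\sigma_ju$. Once $u$ is fixed, set $\lambda_j=un^{-e}$.
\item[(c)] If $j\ge1$, the point $a_{j+1}$ is now determined. Offer it for $L$ steps, with its model mean $v_{j+1}\in V$ as the hypothesis.
\end{enumerate}

Blocks (b) and (c) are identifiable by \eqref{eq:est}. Including the initial block, we have $3m-6$ blocks of at most $L+1$ samples, so they fit into $n$ rounds. By Lemma 1 and \eqref{eq:sizes}, their total gain is at least
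\[
\big(2+2(m-2)+(m-2)+(m-3)\big)\ln n-C\ln\ln n=(4m-7)\ln n-C\ln\ln n.
\]

It remains to compare the gain with the regret against the resulting $f$. Every sample is within $1/n$ of its sign. By \eqref{eq:probe}, $f$ is within $2/n$ of the model mean at every offered point, except at the last probe of each block (a). There the difference is at most $2/\ell$, and it affects at most $\ell$ rounds. Also $|f|\le1$ at $0$ and at every sample, so the opening samples cost $O(1)$ in total. The regret is therefore at least the total gain minus $C$.\done

\subsection{Multivariate Polynomial Predictors}
Polynomials in several past samples, or Volterra filters, are also considered in \cite{VK}, where a lower bound of order $\ln n$ is given. Let $\Reg^{(2)}_D(n)$ be the minimax regret against all polynomials in $x[t-1]$ and $x[t-2]$ of total degree at most $D$ with no constant term.

\stmt{Theorem 2}{We have $\Reg_2^{(2)}(n)\ge A^2(n-22)/4$. For $D\ge3$, $A^2(n-7)\le\Reg_D^{(2)}(n)\le A^2n$.}

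The lower bounds extend to longer memories by inclusion. The theorem shows that the two-dimensional obstruction found in \cite{Chen} for freely chosen features (see also \cite{Kot} for linear losses) occurs even when the features are generated by the sequence itself.

\prf{Theorem 2}
The upper bound is attained by predicting zero. For the lower bounds, take $g(x)=x(1-x)$ and $Y=\{0,1\}$ if $D=2$. Take $g(x)=x(\rho^2-x^2)$ and $Y=\{-\rho,\rho\}$, with $0<\rho<1$, if $D\ge3$. Given $y_1,\dots,y_n\in Y$ and $B\ge4$, set $e_0=0$, $e_1=1$, $\theta_2=B$, and
\[
e_t=\theta_te_{t-1},\qquad\theta_{t+1}=\theta_t-y_{t+1}/e_{t-1}\qquad(t\ge2).
\]
By induction, $\theta_t\ge B-2$ and $e_t\ge2^{t-1}$. The points of $Y$ are simple zeros of $g$, and $g$ takes positive values in $[-1,1]$ arbitrarily near each of them. For small $\xi>0$ we can thus choose $x[t]\in[-1,1]$, as a function of $y_1,\dots,y_t$, so that $g(x[t])=\xi e_t$ and $x[t]\to y_t$ as $\xi\to0$.

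The predictor $\big(g(x[t-1])-\theta_ng(x[t-2])\big)/\xi$ belongs to the class. It outputs $0$ and $1$ in the first two rounds, where its loss is at most $5$. For $t\ge3$ it outputs
\[
(\theta_{t-1}-\theta_n)e_{t-2}=\sum_{s=t}^ny_s\frac{e_{t-2}}{e_{s-2}}=y_t+O(1/B).
\]
Choose each $y_t$ to be a point of $Y$ farthest from $\hat x[t]$. Letting $\xi\to0$ and then $B\to\infty$ shows that the worst-case regret is at least $(n-2)(\operatorname{diam}Y)^2/4-5$. For $D\ge3$, let $\rho\to1$.\done

\section{Regret Minimization over All Coefficients}\label{sec:upper}

\stmt{Theorem 3}{For every $m\ge1$, $\Reg_m(n)\le A^2(\kappa_m\ln n+C\ln\ln n)$.}

Together with Theorem 1, this gives \eqref{eq:main}. We show that the best polynomial can be imitated sequentially with the help of a short description, called advice. The algorithm aggregates over all possible advice. We prepare the proof in three subsections.

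\subsection{Advice and Its Price}
We use the following property of Vovk's aggregating algorithm \cite{Vovk}, \cite[Ch.~3]{CBL}. Given $N$ sequential predictors and outcomes in a known interval of length $B$, its total squared error exceeds that of the best predictor by at most $(B^2/2)\ln N$ at every horizon. In our applications the last outcome may lie in $[-1,1]$ but outside the interval, which adds at most $4$.

Write $z_t=x[t-1]$ for the {\em input} of round $t$, so that $z_1=0$. Let $f$ be a least-squares optimal polynomial of the class. Its vector of predictions is an orthogonal projection of the sequence, so $\sum_tf(z_t)^2\le n$. Let $M$ be the least power of two with $M\ge1$ and $M\ge\max_t|f(z_t)|$. Then $M\le2\sqrt n$. Put
\[
\Lambda=M\ln n,\qquad\eps=n^{-1/2},\qquad \bar L=\sum_{t=1}^n\min\{(x[t]-f(z_t))^2,4\}.
\]
If $M\ge2$, then $f$ loses at least $(M/2-1)^2$ in some round, of which $\bar L$ counts at most $4$. Hence $\bar L+C\ln M$ exceeds the loss of $f$ by at most a constant. Aggregating over the $O(\ln n)$ values of $M$ costs $O(\ln\ln n)$. It is therefore enough to find an algorithm that is given $M$ and has loss at most
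\begin{equation}\label{eq:goal}
\bar L+\kappa_m\ln n+C\ln\Lambda.
\end{equation}

Advice may depend on the whole sequence, but it must come from a set fixed in advance. Each value of the advice defines a sequential predictor, which outputs zero if its instructions cannot be carried out. We use three kinds:
\begin{itemize}
\item {\em small advice}, from a set of size at most $\Lambda^C$;
\item a {\em digit}, from $\{0,\dots,\lceil M/\eps\rceil\}$;
\item a {\em time}, from $\{1,\dots,n\}$.
\end{itemize}
Up to $O(\ln\Lambda)$, aggregating over these costs $0$, $\ln n$ and $2\ln n$. We say that their {\em prices} are $0$, $1$ and $2$. If the outcomes lie in an interval of length $B$, the prices are multiplied by $B^2/4$.

The next lemma is the usual randomized rounding argument.

\stmt{Lemma 2}{Let $P,\phi_1,\dots,\phi_n$ be vectors of dimension at most $C$, with $\|\phi_t\|_\infty\le C$ and $|f(z_t)-P^T\phi_t|\le C/n$. There is a vector $\tilde P$ with entries in $\eps\mathbb Z$ such that $\|\tilde P-P\|_\infty\le\eps$, the zero entries of $P$ remain zero, and the clipped predictions $\tilde P^T\phi_t$ have total loss at most $\bar L+C$.}

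\prf{Lemma 2}
Round the entries independently and without bias to adjacent grid points. Then $\mathbb E(x[t]-\tilde P^T\phi_t)^2\le(x[t]-P^T\phi_t)^2+C/n$. The loss after clipping is at most $4$ and at most the loss before clipping. Its expectation is thus at most $\min\{(x[t]-P^T\phi_t)^2,4\}+C/n$. Since $u\mapsto\min\{u^2,4\}$ is $4$-Lipschitz, the expected total loss is at most $\bar L+C$.\done

\subsection{Locating the Inputs}
Suppose $f\ne0$, and write $f(z)=c\prod_l(z-r_l)$ over the complex numbers. Define
\[
\Phi(o,\rho)=|c|\prod_l(|o-r_l|+\rho).
\]
We first cover the inputs by discs, in the manner of Cartan's lemma on the set where a polynomial is small.

\stmt{Lemma 3}{There are $K\le m$ closed discs $D_i\subset\mathbb C$, with radii $\rho_i>0$ and centers $o_i$ at roots of $f$, which cover all roots and all inputs and satisfy
\begin{equation}\label{eq:discs}
|o_i-o_j|>20\max\{\rho_i,\rho_j\}\quad(i\ne j),\qquad M\le\Phi(o_i,\rho_i)\le CM.
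\end{equation}}

\prf{Lemma 3}
Around each root $r$ draw the disc whose radius solves $\Phi(r,\rho)=3^mM$. If $r$ is a root nearest to $z_t$ and $s=|z_t-r|$, then $|r-r_l|+s\le3|z_t-r_l|$ for all $l$. So $\Phi(r,s)\le3^mM$, and $z_t$ is covered. While two discs violate the separation condition, delete the smaller and multiply the radius of the larger by $21$. This preserves the covering, happens at most $m-1$ times, and multiplies $\Phi$ by at most $21^m$ each time.\done

Points in different discs $D_i,D_j$ are more than $18\max\{\rho_i,\rho_j\}$ apart, and their distance lies between $0.9|o_i-o_j|$ and $1.1|o_i-o_j|$. Number the discs that contain inputs as $1,\dots,J$ in order of first visit. The {\em anchor} $a_i$ is the first input in $D_i$; thus $a_1=0$. Let $R_i\in[2\rho_i,4\rho_i)$ be an integer power of two. An input $z$ lies in $D_i$ if and only if $|z-a_i|\le R_i$. The coefficients of the {\em local polynomial} $y\mapsto f(a_i+R_iy)$ are bounded in absolute value by $\Phi(o_i,5\rho_i)\le CM$.

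We distinguish two kinds of {\em events}, each with a length.
\begin{itemize}
\item The {\em entry} of disc $i\ge2$ is its first visit. Its length is the distance from $a_i$ to the nearest earlier anchor.
\item The {\em activation} of disc $i$ is the first round, if any, with $z_t\in D_i$ and $|z_t-a_i|\ge R_i/n^2$. Its length is $R_i$.
\end{itemize}
There are fewer than $2m$ events, and they occur in distinct rounds. The {\em exponent} $k_e$ of an event $e$ is the floor of the binary logarithm of its length.

Let $P$ list the coefficients of the $J$ local polynomials. If $z_t\in D_i$, let $\phi_t$ equal $(1,y,\dots,y^m)$ in the positions belonging to disc $i$ and zero elsewhere. Here $y=(z_t-a_i)/R_i$ if the disc was activated in a round up to $t$, and $y=0$ otherwise. Then
\begin{equation}\label{eq:local}
\|\phi_t\|_\infty\le1,\qquad|f(z_t)-P^T\phi_t|\le CM/n^2\le C/n.
\end{equation}

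To compute $\phi_t$ sequentially, we could give the time of every event as advice, as is done with mistake times in \cite{BPS}. Linear relations among the exponents let us omit some of these times. Take a minimum spanning tree on $o_1,\dots,o_K$. Let $u_1,\dots,u_{K-1}$ be the binary logarithms of its edge lengths, let $u_0=\log_2|c|$, and let $u=(u_0,\dots,u_{K-1})$. If $s(i,j)$ is a longest edge on the tree path from $o_i$ to $o_j$, minimality and the triangle inequality give
\begin{equation}\label{eq:tree}
2^{u_{s(i,j)}}\le|o_i-o_j|\le m\,2^{u_{s(i,j)}}.
\end{equation}
So the exponent of an entry is $u_s+O(1)$ for some $s\ge1$. If $D_i$ contains $\nu_i\ge1$ roots, counted with multiplicity, then \eqref{eq:discs} gives
\[
u_0+\nu_i\log_2R_i+\sum_{j\ne i}\nu_j\,u_{s(i,j)}=O(\ln\Lambda).
\]
Every event therefore has a vector $b_e\in\mathbb Q^K$, from a finite list depending only on $m$, with
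\begin{equation}\label{eq:forms}
k_e=b_e^Tu+O(\ln\Lambda).
\end{equation}
If $u_s=O(1)$ for some $s\ge1$, we may {\em discard} edge $s$, meaning that we set coordinate $s$ of every $b_e$ to zero. This preserves \eqref{eq:forms}.

Call an event {\em fresh} if its vector is not in the linear span of the vectors of the earlier events. There are at most $m$ fresh events, and at most $m-2$ if two edges are discarded. The first activation is always fresh, because coordinate $0$ of $b_e$ is nonzero exactly for activations.

\stmt{Lemma 4}{(i) Given small advice and the times of the fresh events, one can compute $\phi_t$ and the anchors seen up to round $t$ from $z_1,\dots,z_t$, for every $t$. (ii) If this is required only for $t\ge\tau$, where $\tau$ is known in round $\tau$, the times of the fresh events before $\tau$ are not needed.}

\prf{Lemma 4}
(i) The small advice lists the events in order, with their kinds, discs and vectors. For each entry it also gives the index of the nearest earlier anchor, with ties broken by index. We maintain the anchors and the exponents of all past events. An input that is not an entry belongs to the disc of its nearest anchor. It thus suffices to recognize the next event when it occurs and to find its exponent.

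If the next event is fresh, its time is given. The length of an entry is then observed. For an activation, $1\le R_i/|z_t-a_i|\le n^2$ leaves $O(\ln n)$ possible exponents, and small advice selects the right one.

If the next event is not fresh, then $b_e=\sum\alpha_{e'}b_{e'}$ over earlier events. The vectors come from a finite list, so the $\alpha_{e'}$ can be fixed as functions of these vectors and bounded by $C$. By \eqref{eq:forms}, $k_e=\sum\alpha_{e'}k_{e'}+O(\ln\Lambda)$, so small advice determines $k_e$ beforehand. An activation of disc $i$ is recognized as the next round with $R_i/n^2\le|z_t-a_i|\le R_i$. An entry with nearest earlier anchor $a_j$ is recognized as the next round in which $a_j$ is the anchor nearest to $z_t$ and $|z_t-a_j|\ge2^{k_e}$. Indeed, an input before the entry whose nearest anchor is $a_j$ lies in $D_j$, and $2\rho_j<2^{k_e}$.

(ii) Sort the distinct values among $z_1,\dots,z_{\tau-1}$. The values in each disc form a consecutive class. Consider a group of two or more consecutive classes. A gap inside the class of $D_i$ is at most $2\rho_i$, while the gap from this class to a neighboring one exceeds $18\rho_i$. Every longest gap of the group therefore separates two classes. We recover the partition by splitting recursively at the leftmost longest gap, with at most $2m$ bits saying which groups to split.

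The partition gives the anchors and the exponents of the past entries. For a disc that is already activated, $R_i$ is within a factor $n^2$ of the largest distance from $a_i$ in its class, so small advice gives $R_i$. We then continue as in (i).\done

\subsection{Describing the Local Polynomials}

\stmt{Lemma 5}{Let $h$ be a real polynomial of degree at most $m$ that vanishes at $p$ of the anchors. Let $P$ list the coefficients of $h(a_i+R_iy)$, $1\le i\le J$, and suppose $\|P\|_\infty\le CM$. Any $\tilde P$ with entries in $\eps\mathbb Z$ and $\|\tilde P-P\|_\infty\le\eps$ can be computed from small advice and $2m-p$ digits, without seeing any input. If $J\ge3$, two of these digits can be computed from the others, small advice, and $a_1,a_2,a_3$.}

\prf{Lemma 5}
The case $h=0$ is trivial. Otherwise mark the following points on the real line: the anchors, the real roots of $h$, and the points $\alpha$ and $\alpha+\zeta$ for each pair of roots $\alpha\pm\mathrm i\zeta$ with $\zeta>0$. There are $N\le m+J-p\le2m-p$ distinct marks. Let $g_1,\dots,g_{N-1}$ be the gaps between consecutive marks, and let $g_0$ be the absolute value of the leading coefficient of $h$. Write $g_s=\mu_s2^{e_s}$ with $\mu_s\in[1,2)$ and $e_s\in\mathbb Z$.

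The polynomial $h(a_i+R_iy)$ is $\pm g_0$ times a product of factors $a_i-r+R_iy$ and $(a_i-\alpha+R_iy)^2+\zeta^2$. Each of $a_i-r$, $a_i-\alpha$ and $\zeta$ is, up to one overall sign, a sum of gaps. Expand the product without collecting terms. Each coefficient becomes a sum of at most $C$ terms, and each term is $\pm2^E$, $E\in\mathbb Z$, times a monomial of degree at most $m+1$ in $\mu=(\mu_0,\dots,\mu_{N-1})$. The sum of the absolute values of all these terms is
\[
g_0\prod_{r\text{ real}}(|a_i-r|+R_i)\prod_{\text{pairs}}\big((|a_i-\alpha|+R_i)^2+\zeta^2\big)\le2^mg_0\prod_{\text{all roots }r}\max\{|a_i-r|,R_i\}.
\]
The right side is $2^m$ times the Mahler measure of $h(a_i+R_iy)$. By Landau's inequality, the Mahler measure of a polynomial is at most the Euclidean norm of its coefficients. Hence $2^E\le CM$ for every term.

Drop the terms with $2^E<\eps$. This gives $\|P-\Psi(\mu)\|_\infty\le C\eps$ for a polynomial map $\Psi$ that is $CM$-Lipschitz on $[1,2]^N$. Each remaining exponent $E$ has $O(\ln n)$ possible values, so small advice specifies $\Psi$. The digits are $\lfloor(\mu_s-1)M/\eps\rfloor$, padded with zeros to $2m-p$ digits. They determine $\tilde P$ to within $C\eps$, and further small advice determines it exactly.

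Now let $a<a'<a''$ be the first three anchors in increasing order. Let $g_s$ be a largest gap between $a$ and $a'$. Then
\[
\mu_s=(a'-a)2^{-e_s}-\sum_{s'}\mu_{s'}2^{e_{s'}-e_s},
\]
where $s'$ runs over the other gaps between these two points. Since $e_s=\log_2(a'-a)+O(1)$, small advice gives $e_s$. The differences $e_{s'}-e_s$ are nonpositive. Small advice gives those that are at least $\log_2(\eps/M)$, and the other terms are $O(\eps/M)$. Thus the other digits in this sum determine $\mu_s$ to within $C\eps/M$, and small advice fixes its digit. The same argument applies to the disjoint set of gaps between $a'$ and $a''$.\done

\subsection{The Universal Predictor}

\prf{Theorem 3}
Let $\eta=1/(16m)$ and $\gamma=(1+\eta)^2/4$. Then $\gamma\le1/2$ and $\gamma(4m-1)\le m$. We split the sequences into four cases and give, for each, an algorithm satisfying \eqref{eq:goal}. Aggregating the four algorithms costs a constant.

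{\em Case 1: $f=0$, or some visited disc has radius at least $\eta/2$.} Substituting $y=(z-a_i)/R_i$ in the local polynomial of that disc shows that the coefficients of $f$ are bounded by $CM$. Apply Lemma 2 to these coefficients and the features $(z_t,\dots,z_t^m)$. The rounded vector is specified by $m$ digits and small advice, so the price is $m$.

{\em Case 2: Case 1 fails, and all inputs lie in $[-\eta,1]$ or all lie in $[-1,\eta]$.} Then all outcomes but the last lie in the same interval, which is specified by one bit. Apply Lemma 2 to \eqref{eq:local}. By Lemma 4(i), and Lemma 5 with $h=f$ and $p=1$, the predictions $\tilde P^T\phi_t$ can be computed from small advice, at most $m$ times and $2m-1$ digits. The price is at most $\gamma(4m-1)\le m$.

Suppose now that neither case holds. Let $\tau$ be the first round by which both an input above $\eta$ and an input below $-\eta$ have appeared. The algorithm recognizes $\tau$ on seeing $z_\tau$. These two inputs and $0$ lie in three different discs, since visited discs have diameter less than $\eta$. Thus $m\ge3$, and disc $3$ is entered no later than round $\tau$.

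The centers of the three discs have mutual distances in $[\eta/2,3]$. By \eqref{eq:tree}, a longest edge on the tree path between two of them has length in $[\eta/(2m),3]$. After this edge is removed, the third center is still connected to one of the two. A longest edge on that path is a second edge with length in the same range. We discard these two edges, so there are at most $m-2$ fresh events. Let $T$ be the number of fresh events before round $\tau$.

{\em Case 3: $T\ge1$.} We imitate the same predictions $\tilde P^T\phi_t$ as in Case 2, but divide the advice into two parts. The {\em inner} advice consists of the $T$ early fresh times and the two recoverable digits of Lemma 5. The {\em outer} advice consists of the other $2m-3$ digits, the at most $m-2-T$ later fresh times, and all small advice. The latter includes $T$ and an interval, $[-\eta,1]$ or $[-1,\eta]$, containing $z_1,\dots,z_{\tau-1}$.

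Each value of the outer advice defines the following predictor. In the rounds $t<\tau$ it aggregates over the inner advice, using Lemma 4(i) and Lemma 5. All outcomes of these rounds but the last lie in the given interval, so this has price $\gamma(2T+2)$. From round $\tau$ on it computes $\phi_t$ and $a_1,a_2,a_3$ by Lemma 4(ii), recovers the two missing digits by Lemma 5, and outputs the clipped value of $\tilde P^T\phi_t$. Aggregating these predictors over the outer advice gives a total price of at most
\[
(2m-3)+2(m-2-T)+\gamma(2T+2)\le4m-7+(1-T)\le4m-7.
\]

{\em Case 4: $T=0$.} The first activation is fresh, so no activation occurs before round $\tau$. The entry of disc $2$ does occur before $\tau$. It is therefore the first event, and since it is not fresh, its vector is zero. Its edge is thus one of the discarded edges, which gives $|a_2|\ge1/C$. Put
\[
v=f(a_2),\qquad h(z)=f(z)-vz/a_2.
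\]
Then $h$ vanishes at $a_1$ and $a_2$. Since $J\ge2$, separation gives $R_i\le1$ for all $i\le J$. The coefficients of $h(a_i+R_iy)$ are therefore bounded by $CM$.

Apply Lemma 2 to the vector consisting of $v$ and these coefficients. The features are $(\psi_t,\phi_t)$, where $\psi_t=0$ before the entry of disc $2$ and $\psi_t=z_t/a_2$ from then on. The approximation error is at most $CM/n^2$, because $|z_t|\le n^{-2}$ before that entry.

The rounded value $\tilde v$ is specified by one digit and small advice. Before the entry of disc $3$, the vector $\phi_t$ selects only $h(a_1)$ or $h(a_2)$. Both remain zero after rounding, so the prediction is the clipped value of $\tilde v\psi_t$. From the entry of disc $3$ on, Lemma 5 with $p=2$ gives all the rounded coefficients from $2m-4$ digits and small advice. By Lemma 4(i), the features require at most $m-2$ times. The price is at most
\[
1+(2m-4)+2(m-2)=4m-7.
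\]
This proves \eqref{eq:goal} in all cases.\done

Lemmas 2--5 use neither the relation $z_t=x[t-1]$ nor a bound on the inputs. They therefore also give a result for polynomial regression, which contrasts with the linear lower bound of \cite{Chen} for general features.

\stmt{Corollary 1}{Suppose an arbitrary real input $z_t$ is revealed before each outcome $x[t]\in[-A,A]$. There is an algorithm whose regret against all predictors $\sum_{i=1}^mw_iz_t^i$, $w\in\Real^m$, is at most $A^2\big((4m-1)\ln n+C\ln\ln n\big)$.}

\prf{Corollary 1}
Prepend a round with input and outcome zero. Include the zero predictor, and otherwise use the advice of Case 2 at full price.\done

\section{Randomized Algorithms}\label{sec:rand}
Suppose the predictions are random and the algorithm is charged its expected loss on each fixed sequence. As observed in \cite[Sec.~IV]{VK}, the mean prediction defines a deterministic sequential algorithm, and by convexity its loss is no larger. Theorems 1 and 2 therefore apply to randomized algorithms, and \eqref{eq:main} is also the randomized minimax regret.

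\section{Concluding Remarks}\label{sec:conc}
We have shown that the minimax regret against $m$th-order univariate polynomial predictors with unrestricted coefficients has the leading term $\max\{m,4m-7\}A^2\ln n$. With two past samples and degree at least two, it is linear in $n$. The order $m$ is fixed in our analysis, and we have not tracked the dependence of the remainder on it. The algorithm uses the horizon and aggregates a number of predictors that is polynomial in $n$ with an exponent growing with $m$, so it is not intended for practical use. The sequences behind the excess over $mA^2\ln n$ have very fine structure, and their comparators have very large coefficients. Large coefficients are unavoidable here, because the bounds of \cite{Vovk,AW} give the leading term $mA^2\ln n$ on every fixed bounded set of coefficients.

\end{document}
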